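\documentclass{article}
\usepackage{amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\qed}{\mbox{$\square$}}
\newcommand{\U}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\Pai}{{\bf Pa}_i}
\newcommand{\Th}{\mbox{\boldmath $\theta$}}
\newcommand{\E}{{\rm E}}

\title{Marginal Likelihoods for Bayesian Networks,\\ One Column at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Heckerman and Geiger
that expresses the marginal likelihood of any Bayesian-network
structure in terms of marginal likelihoods under one complete
structure.  The proof consists of a single identity: appending the
observations of a variable to those of its predecessors multiplies the
marginal likelihood by a factor that depends on the structure only
through the parents of that variable.  In a complete structure, the
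identity evaluates the factor.  In the structure of interest, it then
yields the theorem.  The proof invokes four assumptions, once each,
and we show that none of them can be dropped.
\end{abstract}

\section{Introduction} \label{sec:intro}

A Bayesian network describes a joint distribution by saying how each
variable depends on its parents in a graph.  When the graph is to be
learned from data, candidates are commonly compared by their marginal
likelihoods (Cooper and Herskovits, 1992).  Heckerman and Geiger
(1995a, Theorem~5) showed that, under suitable assumptions, all of
these quantities can be read from a single model.  In this paper, we
simplify the proof of their theorem.

Let $\U=\{X_1,\ldots,X_n\}$ be the variables of interest.  A {\em
structure} $S$ is a directed acyclic graph on $\U$, and $\Pai$ denotes
the parents of $X_i$ in $S$.  An {\em ordering} for $S$ lists the
variables with parents before children.  A structure is {\em complete}
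if the parents of each variable are all of its predecessors in an
ordering.  Thus, every listing of $\U$ is the ordering of some
complete structure.  Under the hypothesis $S^h$ that $S$ is the
correct structure, each $X_i$ has a local distribution
$p(x_i|{\bf pa}_i,\Th_i,S^h)$, and the parameters
$\Th=(\Th_1,\ldots,\Th_n)$ have a proper prior.

We view a complete random sample $D$ as a table with $m$ rows, one for
each case, and $n$ columns, one for each variable.  Its likelihood has
one factor per column:
\begin{equation} \label{eq:like}
p(D|\Th,S^h) = \prod_{i=1}^n L_i, \qquad
L_i = \prod_{l=1}^m p(x_{il}|{\bf pa}_{il},\Th_i,S^h)
\end{equation}
For $\bY \subseteq \U$, let $D^{\bY}$ consist of the columns belonging
to $\bY$.  Its likelihood is obtained by integrating the other columns
out of Equation~\ref{eq:like}, and its marginal likelihood is
\begin{equation} \label{eq:marg}
p(D^{\bY}|S^h) = \E\left( p(D^{\bY}|\Th,S^h) \right)
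\end{equation}
where $\E$ averages over the prior with $D$ held
fixed.\footnote{Densities are taken with respect to a fixed
$\sigma$-finite measure for each variable, so that integrals include
sums.  All integrands are nonnegative.  By Tonelli's theorem, it does
not matter whether columns or parameters are integrated out first.  We
use the convention $0\cdot\infty=0$.}  In particular,
$p(D^{\emptyset}|S^h)=1$.

The original proof, which also appears in Heckerman and Geiger (1995b)
and Geiger and Heckerman (2002), goes through the table row by row.
It must therefore keep track of a posterior distribution, and it
relies on three auxiliary facts: parameters remain independent after
updating, they remain modular after updating, and, in a complete
structure, predictions for the early variables ignore data on the late
ones.  The shortest derivations known to us treat the sample as a
whole.  They are given for Gaussian models by Consonni et al.\ (2017)
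and Grzegorczyk (2026, Appendix~B), although the reasoning is general.
These derivations have two stages.  The first splits the integral over
the parameters into $n$ local integrals.  The second identifies each
local integral by passing to a complete structure.

Our observation is that the first stage can be omitted.  The identity
behind the second stage does not need the structure to be complete,
and once it is stated for all structures, it proves the theorem by
itself.  The complete-structure case of this identity is explicit in
Grzegorczyk's argument, and the choice of a complete structure that
begins with $\Pai$ and $X_i$ is due to Heckerman and Geiger.  The
underlying idea, that averaging over independent parameters preserves
graphical structure in the data, goes back to Dawid and Lauritzen
(1993); see also Byrne and Dawid (2015).  We use no result from these
papers.

\section{An Example} \label{sec:eg}

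For illustration, we use two variables $X$ and $Y$ with values $0$ and
$1$.  There are three structures: $S_{x\to y}$, $S_{y\to x}$, and the
structure $S_{xy}$ that has no arc.  A variable without a parent has
one parameter, its probability of being $1$, with prior density
$f(t)=6t(1-t)$.  A variable with a parent has one such parameter for
each value of the parent, with a uniform prior.  Within each
structure, all parameters are independent.

Let $N_{xy}$ count the cases in which $X=x$ and $Y=y$, and let a dot
denote summation over an index.  The beta integral gives
\begin{equation} \label{eq:eg}
p(D|S^h_{x\to y}) =
  \frac{6\prod_x (N_{x\cdot}+1)!}{(m+3)!} \
  \prod_x \frac{N_{x0}!\,N_{x1}!}{(N_{x\cdot}+1)!}
  = \frac{6\prod_{x,y} N_{xy}!}{(m+3)!}
\end{equation}
The last expression is symmetric in the two variables, and so it is
also the marginal likelihood of $S_{y\to x}$.

\section{Assumptions} \label{sec:ass}

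In this section, we state four assumptions and check that they follow
from those of Heckerman and Geiger (1995a).  The first is due to
Spiegelhalter and Lauritzen (1990).

\begin{assumption}[Global Parameter Independence] \label{ass:pi}
Under the prior of any structure, $\Th_1,\ldots,\Th_n$ are mutually
independent.
\end{assumption}

The next two assumptions allow a variable to be carried, along with
its parents, from one structure to another.

\begin{assumption}[Likelihood Modularity] \label{ass:lm}
Structures that give $X_i$ the same parents give it the same local
distribution, as a function of $\Th_i$.
\end{assumption}

\begin{assumption}[Prior Modularity] \label{ass:pm}
Structures that give $X_i$ the same parents give $\Th_i$ the same
prior.
\end{assumption}

\noindent
These three are Assumptions~1 through 3 of Heckerman and Geiger.  Of
their two remaining assumptions, we retain only the following
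consequence.

\begin{assumption}[Equivalence of Complete Structures] \label{ass:eq}
For each $D$ and $\bY$, the value of $p(D^{\bY}|S_c^h)$ is the same for
all complete structures $S_c$.
\end{assumption}

\noindent
To see that this is a consequence, recall their assumption of marginal
likelihood equivalence.  It says that, when two structures assert the
same conditional independencies, a one-to-one change of parameters
carries the likelihood and prior of one to the likelihood and prior of
the other.  Such a substitution does not change the mean in
Equation~\ref{eq:marg}.  Complete structures assert no independencies,
and so this applies to any two of them.

Our example satisfies Assumptions~\ref{ass:pi} through \ref{ass:pm} by
construction.  It satisfies Assumption~\ref{ass:eq} by the symmetry of
Equation~\ref{eq:eg}.

\section{Computation of the Marginal Likelihood by Columns}
\label{sec:main}

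The idea of the proof is to fill in the table one column at a time,
and to put off drawing $\Th_i$ until its column is reached.  (This
device is known as the principle of deferred decisions; see Motwani
and Raghavan, 1995.)  The step that writes column $i$ then looks only
at the columns of $\Pai$, and it is the same step whatever else has
been written.  We may therefore examine it in a structure where
nothing else has been written.

\begin{theorem}[Heckerman and Geiger, 1995a] \label{thm:main}
Let $S$ be a structure, $S_c$ a complete structure, and $D$ a complete
random sample.  Under Assumptions~\ref{ass:pi} through \ref{ass:eq},
\begin{equation} \label{eq:main}
p(D|S^h) = \prod_{i=1}^n
  \frac{p(D^{\Pai\cup\{X_i\}}|S_c^h)}{p(D^{\Pai}|S_c^h)}
\end{equation}
whenever the ratios are defined, that is, whenever their denominators
are positive and finite.
\end{theorem}

\noindent {\bf Proof:} Let $T$ be any structure, and let $\bY$ be the
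set of predecessors of $X_i$ in an ordering for $T$.  In
Equation~\ref{eq:like} for $T$, the last column in this ordering
occurs only in its own factor, which integrates to one.  Removing
columns from the end in this way, we find that $D^{\bY\cup\{X_i\}}$
has likelihood $V L_i$ and $D^{\bY}$ has likelihood $V$, where
$V=\prod_{X_j\in\bY}L_j$.  By Assumption~\ref{ass:pi}, $V$ and $L_i$
are independent under the prior.  Hence,
\begin{equation} \label{eq:step}
p(D^{\bY\cup\{X_i\}}|T^h) = \E(V L_i) = p(D^{\bY}|T^h) \ \E(L_i)
\end{equation}
By Assumptions~\ref{ass:lm} and \ref{ass:pm}, the multiplier $\E(L_i)$
has one value for all $T$ in which $X_i$ has parents $\Pai$.  Taking
$T$ complete with $\bY=\Pai$, and using Assumption~\ref{ass:eq}, we
see that this value is the $i$th ratio in Equation~\ref{eq:main}.  Now
take $T=S$ and apply Equation~\ref{eq:step} to each variable in order,
starting from $p(D^{\emptyset}|S^h)=1$. \qed

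\bigskip

The argument holds at each $D$, with no exceptional null set.  The
condition on the denominators serves only to give
Equation~\ref{eq:main} a meaning.  If we refrain from dividing, the
same two uses of Equation~\ref{eq:step} give
\[
p(D|S^h) \ \prod_{i=1}^n p(D^{\Pai}|S_c^h) =
  \prod_{i=1}^n p(D^{\Pai\cup\{X_i\}}|S_c^h)
\]
for every $D$.

To illustrate the proof, consider the structure $S_{xy}$ of
Section~\ref{sec:eg} with the ordering $(X,Y)$.  The column for $Y$ is
written second, but $Y$ has no parent.  Its multiplier is therefore
the same as in $S_{y\to x}$, where this column is written first and
the multiplier is $p(D^{\{Y\}}|S_c^h)$.  Treating $X$ likewise, we
obtain $p(D|S^h_{xy})=p(D^{\{X\}}|S_c^h)\,p(D^{\{Y\}}|S_c^h)$.

\section{The Need for Each Assumption} \label{sec:need}

The proof appeals to each assumption once.  In this section, we show
that none of these appeals can be removed.  For each assumption, we
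alter our example so that the other three still hold but
Equation~\ref{eq:main} fails.  Throughout, $S_c=S_{x\to y}$.

First, let $S=S_{xy}$, with parameters $s$ for $X$ and $t$ for $Y$,
and let $D$ be the single case $(1,1)$.  The right-hand side of
Equation~\ref{eq:main} is $1/4$.  A change to the model for $S_{xy}$
alone affects neither this value nor Assumption~\ref{ass:eq}.  To
violate only Assumption~\ref{ass:pi}, give $(s,t)$ the density
\[
f(s)\,f(t)\,\left[1+(2s-1)(2t-1)\right]
\]
Both marginals are still $f$, but $p(D|S^h)=1/4+1/100$.  To violate
only Assumption~\ref{ass:lm}, keep the original prior and let $X=1$
have probability $s^2$.  Then $p(D|S^h)=3/20$.  To violate only
Assumption~\ref{ass:pm}, keep the original likelihood and give $(s,t)$
the density $2s\,f(t)$.  Then $p(D|S^h)=1/3$.

Finally, return to the original example and replace $f$ by the uniform
density in all three structures.  Assumptions~\ref{ass:pi} through
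\ref{ass:pm} continue to hold.  For $S=S_{y\to x}$,
Equation~\ref{eq:main} reduces to
$p(D|S^h_{y\to x})=p(D|S^h_{x\to y})$.  When $D$ consists of the cases
$(x,y)=(0,0)$ and $(0,1)$, however, the left-hand side is
$\frac16\cdot\frac12\cdot\frac12=\frac1{24}$ and the right-hand side
is $\frac13\cdot\frac16=\frac1{18}$.

\section{Discussion}

Relative to the original proof, we have removed the passage through
the cases, all posterior distributions, and the three auxiliary facts
about them.  The later derivations were already short, and the saving
over them is smaller: two stages become one.  The factorization
$p(D|S^h)=\prod_i\E(L_i)$, with which they begin, here comes out of
the same identity that evaluates its factors.  The only calculation
made with the prior is that the mean of a product of two independent
quantities is the product of their means.

The proof also shows how little of the setting matters.  Given
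Assumptions~\ref{ass:pi} through \ref{ass:eq}, the parameters need not
be identified or finite in number, and their priors need not have
densities.  Nor is the product form of $L_i$ used.  It suffices that
$L_i$ be a density for column $i$, given $\Th_i$ and the columns of
$\Pai$, that is shared by all structures in which $X_i$ has these
parents.  Thus, the proof applies unchanged to cases that have fixed
covariates or weights.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}
               \setlength{\itemindent}{-1.5em}}

\item Byrne, S. and Dawid, A.~P. (2015).  Structural Markov graph laws
for Bayesian model uncertainty.  {\em Annals of Statistics},
43:1647--1681.

\item Consonni, G., La~Rocca, L., and Peluso, S. (2017).  Objective
Bayes covariate-adjusted sparse graphical model selection.  {\em
Scandinavian Journal of Statistics}, 44:741--764.  An earlier version,
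by the first two authors, is arXiv:1510.02245.

\item Cooper, G.~F. and Herskovits, E. (1992).  A Bayesian method for
the induction of probabilistic networks from data.  {\em Machine
Learning}, 9:309--347.

\item Dawid, A.~P. and Lauritzen, S.~L. (1993).  Hyper Markov laws in
the statistical analysis of decomposable graphical models.  {\em
Annals of Statistics}, 21:1272--1317.

\item Geiger, D. and Heckerman, D. (2002).  Parameter priors for
directed acyclic graphical models and the characterization of several
probability distributions.  {\em Annals of Statistics}, 30:1412--1440.
Corrected version, arXiv:2105.03248.

\item Grzegorczyk, M. (2026).  A robust BGe score for Gaussian
Bayesian network structure learning via scale mixtures.
arXiv:2611.37633.

\item Heckerman, D. and Geiger, D. (1995a).  Likelihoods and parameter
priors for Bayesian networks.  Revised 2021, arXiv:2105.06241.

\item Heckerman, D. and Geiger, D. (1995b).  Learning Bayesian
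networks: A unification for discrete and Gaussian domains.  In {\em
Proceedings of the Eleventh Conference on Uncertainty in Artificial
Intelligence}.  arXiv:1302.4957.

\item Motwani, R. and Raghavan, P. (1995).  {\em Randomized
Algorithms}.  Cambridge University Press.

\item Spiegelhalter, D.~J. and Lauritzen, S.~L. (1990).  Sequential
updating of conditional probabilities on directed graphical
structures.  {\em Networks}, 20:579--605.

\end{list}

\end{document}
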